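# Global convergence of an iterative deautoconvolution algorithm for exact data with a bright corner or an exponential window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Choi–Lanterman algorithm estimates a nonnegative function from its autoconvolution by decreasing Csiszár's *I*-divergence. Its convergence theorem identifies limit points only as critical points. We give conditions under which the limit is the true function. For exact data on a finite grid, every positive initial estimate converges to the true image if a corner sample carries at least 3/4 of the data; 1/2 is not enough. An exponential window and a support constraint, both computed from the data, make this condition hold for every nonzero nonnegative image, although removing the window can amplify errors exponentially. When the corner carries at least 0.98 of the data, we also prove error bounds with absolute constants. They allow noisy data and extend, under a finite-entropy condition, to undiscretized images containing a dominant point source.

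## 1. Introduction

This paper concerns the recovery of a nonnegative function $x$ from its autoconvolution $y=x*x$. Choi and Lanterman [1] proposed a multiplicative iteration for this problem. Their main results state that, on a finite grid, consecutive estimates approach each other and limit points satisfy the Kuhn–Tucker conditions. A limit point may therefore be a saddle point or a wrong local minimum, and no error bound is given.

We strengthen this conclusion in three ways.

1. For exact data on a finite grid, if a corner sample holds at least 3/4 of the data, the true image is the only Kuhn–Tucker point. The unmodified algorithm converges to it from every positive start (Theorem 1).
2. If that fraction is at least 0.98, the root-mean-square $\mathscr L_1$ error of the first $K$ estimates is at most $\sqrt{2D/K}+20\sigma$. The error is measured against any normalized image with at least 39/40 of its intensity at the corner, and $\sigma$ is the Hellinger misfit of that image. For the uniform start on a grid $\mathcal N$, we have $D\le2\ln|\mathcal N|+2$. The bound also holds without discretization whenever the entropy term $D$ is finite (Theorem 2).
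3. For exact data from any nonzero nonnegative image on a finite grid, the same iteration recovers the image once the data are exponentially windowed. It does so from every start whose support is a prescribed set read off from the data (Theorem 3).

### *1.1. Background on convergence results*

For a linear system with a known kernel, the analogous iteration is well understood. With exact data, each step reduces the *I*-divergence from the true image to the estimate by at least the current misfit. Inequalities of this kind underlie the work of Cover [2], Csiszár and Tusnády [3], and Vardi *et al.* [4]. Pouchol and Verdier [5] study that iteration on measures. All of these problems are convex.

Deautoconvolution is not convex. The closest work after [1] is that of Finesso and Spreij, who rederived the iteration by alternating minimization [6] and treated truncated data [7]. Their main results again say that limit points are Kuhn–Tucker points, and they report numerical evidence of several local minima. For nonconvex multiplicative iterations, convergence of the whole sequence can be obtained from the Łojasiewicz inequality [8] in square-root coordinates, as Salek and Hayashi [9] do for a different objective. That method does not identify the limit, and its constants depend on the instance. We know of no earlier theorem guaranteeing that the algorithm of [1] finds the true image from all positive starts on grids of arbitrary size.

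### *1.2. Motivation*

Exact data on a finite grid can be inverted algebraically, by taking the square root of a polynomial. Our question is what can be guaranteed for the iteration, which preserves nonnegativity and also accepts inconsistent data. The main step, Property 4, is a nonlinear version of the descent inequality of [2, 3, 4].

Three ideas are borrowed. A bright reference point is the standard device of holography. Exponential weights are a classical tool for Volterra and autoconvolution equations; see, for example, [10]. Replacing the logarithm by a bounded function to obtain Hellinger bounds is in the spirit of $\rho$-estimation [11].

### *1.3. Organization*

Section 2 fixes notation, and Section 3 describes the algorithm and the window. Section 4 proves properties of a single step. Section 5 contains the convergence theorems. Section 6 gives examples that limit possible improvements, and Section 7 lists what remains open.

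## 2. Problem statement

Images and data are finite nonnegative Borel measures on $\mathbb R^d$. This covers integrable functions, point sources and pixel arrays. In the *finite-grid case*, images live on a finite set $\mathcal N\subset\mathbb Z^d$ and data on $\mathcal M=\mathcal N+\mathcal N$. Unless stated otherwise, the data $y$ are scaled to have total mass one. They are *exact* if $y=x*x$ for an image $x$.

Let $\delta$ be the unit mass at the origin. For a measure $\mu$, write
$$\mu_0=\mu(\{0\}),\qquad \mu^\circ=\mu-\mu_0\delta,\qquad \langle\mu,f\rangle=\int f\,d\mu .$$
Thus $y_0$ is the mass of the data at the origin, not their total mass as in [1]. The total variation ($\mathscr L_1$) norm is $\|\mu\|$, and $\mu\wedge\nu$ is the minimum of two measures. With $\varphi(s)=s\ln s-s+1$, define
$$I(\mu\|\nu)=\int\varphi\Big(\frac{d\mu}{d\nu}\Big)d\nu,\qquad H(\mu,\nu)^2=\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2,$$
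where $I=\infty$ unless $\mu\ll\nu$. We use the standard inequality $H^2\le I$. The problem posed in [1] is to minimize $I(y\|q*q)$ over $q\ge0$.

We call the origin **unpaired** for $q$ if there is no $t\ne0$ such that both $t$ and $-t$ are atoms of $q$. In that case $(q*q)_0=q_0^2$. On a grid, this holds if the origin is a corner, that is, a vertex of the convex hull of $\mathcal N$. It also holds whenever $q$ is a point source at the origin plus an integrable function, regardless of the support of that function.

## 3. Deautoconvolution algorithm

A probability measure $q$ is *admissible* if $y\ll\hat y$, where $\hat y=q*q$. Fix a finite nonnegative Borel version $w$ of $dy/d\hat y$. On a grid, take $w(m)=0$ wherever $y(m)=0$. Set
$$r(t)=\int w(t+u)\,q(du),\qquad Tq=r\,q. \tag{1}$$
The measure $Tq$ does not depend on the version of $w$. The algorithm is
$$\hat x^{(k+1)}=T\hat x^{(k)},\qquad \hat y^{(k)}=\hat x^{(k)}*\hat x^{(k)}. \tag{2}$$
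On a finite grid, this is the iteration of [1]. It commutes with translating images by $v$ and data by $2v$, so the choice of origin is free.

On a finite grid, the derivative of $I(y\|q*q)$ with respect to $q(n)$ is $2\|q\|-2r(n)$. Since $\sum_nq(n)r(n)=1$, a Kuhn–Tucker point has mass one and is characterized by
$$r(n)\le1\quad(n\in\mathcal N),\qquad r(n)=1\ \text{ if }q(n)>0. \tag{3}$$

The **windowed algorithm** uses a point $v$, a linear functional $\ell$ and a number $\gamma\ge0$. The data need not be normalized.

(i) Form $y_\gamma(ds)=e^{-\gamma\ell(s-2v)}y(ds)$ and $c_\gamma=\|y_\gamma\|^{1/2}$.

(ii) Run (2) with data $y_\gamma/c_\gamma^2$, starting from an estimate concentrated on $S=\{v\}\cup\{t:\ell(t-v)>0\}$.

(iii) Report $\tilde x^{(k)}(dt)=c_\gamma e^{\gamma\ell(t-v)}\hat x^{(k)}(dt)$.

## 4. Properties of the deautoconvolution algorithm

**Property 1. (Admissibility)**
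*If $q$ is admissible, so is $Tq$. On a finite grid, $(Tq*Tq)(m)\ge y(m)^2/|\mathcal N|$.*

*Proof.* Let $\Pi(dt,du)=w(t+u)q(dt)q(du)$. Both marginals of $\Pi$ equal $Tq$, and its image under addition is $y$. Hence $Tq$ has mass one. Moreover, $\Pi\ll q\otimes q$ and $\Pi$ is concentrated on $\{r>0\}^2$. Therefore $\Pi\ll Tq\otimes Tq$, which gives $y\ll Tq*Tq$.

On a grid, $Tq(n)\,Tq(m-n)\ge\Pi(n,m-n)^2$ and $\sum_n\Pi(n,m-n)=y(m)$. The Cauchy–Schwarz inequality gives the second claim. □

**Property 2. (Monotonicity; [1, equation (25)])**
*On a finite grid, every admissible $q$ satisfies $I(y\|q*q)-I(y\|Tq*Tq)\ge2I(Tq\|q)$.*

**Property 3. (Persistence of a Bright Point)**
*Let $q$ be admissible, with $q_0>0$.*

*(a) If the origin is unpaired for $q$, it is unpaired for $Tq$, and $(Tq)_0\ge y_0$.*

*(b) If $y_0\ge0.98$ and $q_0\ge39/40$, then $(Tq)_0\ge39/40$.*

*Proof.* We have $Tq\ll q$ and $(Tq)_0\ge q_0^2w(0)=y_0q_0^2/\hat y_0$. In case (a), $\hat y_0=q_0^2$. In case (b), $\hat y_0\le q_0^2+(1-q_0)^2$, so $(Tq)_0\ge0.98\cdot1521/1522>39/40$. □

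The next property needs a lower bound for $\ln r$ that treats the bright point differently from the rest of the estimate. Define the concave functions
$$A(w)=4(1-w^{-1/4}),\qquad B(w)=\min\{\tfrac43(w^{3/4}-1),\,4\},$$
and put $E=B-A$. We have $-4/3\le B\le4$, and $B$ is constant beyond $w_*=4^{4/3}$. Also $E\ge0$, because $A<4$ and $A(w)\le\ln w\le\frac43(w^{3/4}-1)$. At $w=0$ we set $wA(w)=0$.

**Lemma 1. (Scalar Inequalities)**

*(a) If $0\le\eta\le1/40$, $a>0$ and $b\ge0$, then*
$$\ln\big((1-\eta)a+\eta b\big)\ge(1-\eta)A(a)+\eta B(b).$$

*(b) If $\lambda\ge39/40$ and $w\ge0$, then*
$$\lambda\,[wA(w)-w+1]-\lambda^{-1}[w-1-B(w)]\ge\tfrac12(\sqrt w-1)^2 .$$

*(c) If $0.98\le w\le1.06$, then $E(w)\le0.53(w-1)^2$.*

*Proof.* (a) For $c>0$, put
$$\beta(c)=\min\{c^5,w_*\},\qquad \rho(c)=(1-\eta)c+\eta\beta(c),\qquad G(c)=(1-\eta)A(c)+\eta B(\beta(c)).$$
The function $\rho$ is an increasing bijection of $(0,\infty)$. Choose $c$ with $\rho(c)=(1-\eta)a+\eta b$. The number $c^{-5/4}$ is a supergradient both of $A$ at $c$ and of $B$ at $\beta(c)$. Hence $(1-\eta)A(a)+\eta B(b)\le G(c)$.

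It remains to show that $\ln\rho-G\ge0$. This continuous function vanishes at $c=1$, and except at one point its derivative is $\rho'(c)\,[1/\rho(c)-c^{-5/4}]$. With $s=c^{1/4}$, it therefore suffices to prove $\rho/c\ge s$ for $s\le1$ and $\rho/c\le s$ for $s\ge1$. Note that $\rho/c=1+\eta(\beta/c-1)$.

For $s\le1$, we have $\beta/c-1=s^{16}-1\ge16(s-1)$, and the claim follows from $16\eta\le1$.

For $s\ge1$, we have $\beta/c\le\min\{s^{16},w_*^{4/5}\}$, and both $1.1^{16}$ and $w_*^{4/5}$ are less than $5$. Convexity of $s^{16}$ on $[1,1.1]$, together with the constant bound for $s\ge1.1$, gives $\beta/c-1\le40(s-1)$. The claim follows from $40\eta\le1$.

(b) Denote the two brackets by $\Phi$ and $\Psi$, and let $\tau=w^{1/4}$. Both brackets are nonnegative, so we may take $\lambda=39/40$. We have
$$\Phi=3\tau^4-4\tau^3+1=(\sqrt w-1)^2\Big[1+\frac{2\tau^2}{(1+\tau)^2}\Big].$$
If $w\le w_*$, then $\Psi=\Phi/3$, and $\frac{39}{40}-\frac{40}{117}>\frac12$.

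If $w>w_*$, then $\Psi=\tau^4-5\le\frac23\Phi$, since the minimum of $3\tau^4-8\tau^3+17$ is $1$. In this case $\tau>3/2$, so $\Phi\ge1.72(\sqrt w-1)^2$. Finally, $1.72\,(\frac{39}{40}-\frac{80}{117})>\frac12$.

(c) We have $E(1)=E'(1)=0$, and $E''(w)=(5-w)/(4w^{9/4})\le1.06$ on the interval. □

**Property 4. (Descent Toward the Image)**
*Let $y_0\ge0.98$. Let $q$ be admissible and let $p$ be a probability measure, with $p_0,q_0\ge39/40$. Put*
$$H=H(y,q*q),\qquad\sigma=H(y,p*p),\qquad p'=p_0\delta+p^\circ\wedge y .$$
*Then*
$$\|p-q\|\le\tfrac25(H+\sigma), \tag{4}$$
$$\int\ln r\,dp'\ \ge\ \tfrac18H^2-6\sigma H-6\sigma^2 . \tag{5}$$
*If $y=p*p$, then $p'=p$.*

*Proof.* Write $z=p*p$, $g=p-q$ and $\lambda=q_0/p_0\in[39/40,40/39]$. Inside brackets, $A$, $B$ and $E$ stand for their compositions with $w$.

*Step 1: stability.* We have $\|y^\circ\|\le0.02$ and $\|\hat y^\circ\|,\|z^\circ\|\le0.05$. Since $(\sqrt{0.02}+\sqrt{0.05})^2<2/15$, the Cauchy–Schwarz inequality gives
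$$\|y^\circ-\hat y^\circ\|^2\le\tfrac2{15}H^2,\qquad\|y^\circ-z^\circ\|^2\le\tfrac2{15}\sigma^2. \tag{6}$$
The measure $g$ has total mass zero, so $|g_0|\le\|g^\circ\|$ and $\|g\|\le2\|g^\circ\|$. From
$$z-\hat y=(p_0+q_0)g+g*(p^\circ+q^\circ)$$
we obtain $\|z^\circ-\hat y^\circ\|\ge(1.95-0.1)\|g^\circ\|$. With (6), this yields $\|g^\circ\|\le(H+\sigma)/5$, and (4) follows.

The measure $h=q_0p-p_0q$ equals $q_0g^\circ-g_0q^\circ$. Hence
$$\|h\|\le\|g^\circ\|\le(H+\sigma)/5. \tag{7}$$

*Step 2: truncation.* For $\kappa>1$ and real $a,b$, we have $a^2-\kappa b^2\le\frac{\kappa}{\kappa-1}(a-b)^2$. Therefore $\|(z-\kappa y)_+\|\le\frac\kappa{\kappa-1}\sigma^2$.

Put $z'=z\wedge2y$. Since $p^\circ\le z/(2p_0)\le z/1.95$, the choices $\kappa=2$ and $\kappa=1.95$ give
$$\|z-z'\|\le2\sigma^2,\qquad\|p-p'\|\le\sigma^2/0.95. \tag{8}$$
In particular, $p'=p$ if $\sigma=0$. We also have
$$q_0p'\le\tfrac\lambda2z'+\tfrac12\delta. \tag{9}$$
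Away from the origin, this follows from $p'\le z/(2p_0)$, $p'\le y$ and $q_0\le\lambda$. At the origin, it follows from $z'_0=z_0\ge p_0^2$.

Next, $wA(w)^2=16\sqrt w\,(w^{1/4}-1)^2\le16(\sqrt w-1)^2$, so $\langle y,A^2\rangle\le16H^2$. As $p',z'\le2y$, the functions $A$ and $E$ are integrable against $p'$ and $z'$. In terms of densities,
$$|z'-y|\le(1+\sqrt2)\sqrt y\,|\sqrt z-\sqrt y|.$$
By Cauchy–Schwarz, (8) and $B\ge-4/3$,
$$\begin{aligned}\langle z,B\rangle-\langle z',E\rangle&=\langle y,A\rangle+\langle z'-y,A\rangle+\langle z-z',B\rangle\\&\ge\langle y,A\rangle-4(1+\sqrt2)\sigma H-\tfrac83\sigma^2 .\end{aligned} \tag{10}$$

*Step 3: the logarithm.* Since $p'\le2y$, we have $w>0$ almost everywhere for $p'$. At such points, Lemma 1(a) with $\eta=1-q_0$ and Jensen's inequality for $B$ give
$$\ln r(t)\ge q_0A(w(t))+\int B(w(t+u))\,q^\circ(du).$$
Integrating and using (9),
$$\begin{aligned}\int\ln r\,dp'&\ge\langle p'*q,B\rangle-q_0\langle p',E\rangle\\&\ge\langle p*q,B\rangle-4\|p-p'\|-\tfrac\lambda2\langle z',E\rangle-\tfrac12E(w(0)).\end{aligned}$$
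Now substitute the identity
$$p*q=\frac\lambda2z+\frac1{2\lambda}\hat y-\frac{h*h}{2p_0q_0}$$
and apply (8) and (10). The result is
$$\begin{aligned}\int\ln r\,dp'\ge{}&\frac\lambda2\langle y,A\rangle+\frac1{2\lambda}\langle\hat y,B\rangle-\frac{2\|h\|^2}{p_0q_0}-\frac12E(w(0))\\&-\frac{20}{39}\Big[4(1+\sqrt2)\sigma H+\frac83\sigma^2\Big]-\frac{4\sigma^2}{0.95}.\end{aligned} \tag{11}$$

*Step 4: collecting terms.* Since $y=w\hat y$ and $\langle\hat y,w-1\rangle=0$, Lemma 1(b) shows that the first two terms of (11) sum to at least $H^2/4$. By (7),
$$2\|h\|^2/(p_0q_0)\le0.085(H+\sigma)^2.$$
Finally, $w(0)=y_0/\hat y_0\in[0.98,1.06]$ and $|w(0)-1|\le\|y^\circ-\hat y^\circ\|/0.95$. Lemma 1(c) and (6) give $\frac12E(w(0))\le0.04H^2$.

The right-hand side of (11) is thus at least $0.125H^2-5.2\sigma H-5.7\sigma^2$, which proves (5). □

## 5. Convergence of the estimates to the true image

We first need convergence of the whole sequence on a finite grid, which is left open in [1]. The proof is the Łojasiewicz argument of [8], in the square-root coordinates used in [9]. We claim no novelty for it.

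The argument uses Łojasiewicz's gradient inequality (see [8]). If $f$ is real-analytic near $\xi^*$, there are $C$ and $\theta\in(0,1)$ such that $|f(\xi)-f(\xi^*)|^\theta\le C|\nabla f(\xi)|$ near $\xi^*$.

**Lemma 2. (Convergence on a Finite Grid)**
*For any normalized data on $\mathcal M$ and any normalized start positive on $\mathcal N$, the estimates converge to a point satisfying (3).*

*Proof.* By Property 2, the estimates stay in a compact set of probability vectors on which $\hat y(m)$ is bounded away from zero whenever $y(m)>0$. On this set $r$ is continuous and bounded.

Put $\xi^{(k)}=\sqrt{\hat x^{(k)}}$ and $f(\xi)=I(y\|\xi^2*\xi^2)$, with roots and squares taken entrywise. The function $f$ is analytic near the closure of the sequence. Let $d_k=|\xi^{(k+1)}-\xi^{(k)}|$ in the Euclidean norm, and let $e_k=f(\xi^{(k)})-\lim_jf(\xi^{(j)})$.

The entries of the gradient are $4\xi(n)(1-r(n))$, and those of the step are $\xi(n)(\sqrt{r(n)}-1)$. Hence $|\nabla f(\xi^{(k)})|\le Cd_k$. Property 2 gives $e_k-e_{k+1}\ge2d_k^2$.

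If some $e_k$ vanishes, the sequence is eventually constant. Otherwise, cover the compact set of limit points, on which $f$ is constant, by finitely many Łojasiewicz neighbourhoods. This gives $e_k^\theta\le C'd_k$ for some $\theta\in(0,1)$ and all large $k$. By concavity,
$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}(e_k-e_{k+1})\ge2(1-\theta)d_k/C'.$$
Thus $\sum d_k<\infty$, and the estimates converge to a fixed point $q$. Its multiplier $r$ equals one on the support of $q$.

Suppose that $r(n)>1$ for some $n$. If the multiplier at $n$ vanished at some iteration, it would vanish at all later ones, because supports never grow. So it never vanishes, and $\hat x^{(k)}(n)>0$ for all $k$. Then $\hat x^{(k)}(n)$ eventually grows geometrically, which is impossible. □

**Theorem 1. (Global Convergence With a Bright Corner)**
*Let $\mathcal N$ be finite, contain the origin, and contain no pair $n,-n$ with $n\ne0$. Let $y=x*x$ for a probability vector $x$ on $\mathcal N$, and suppose that $y_0\ge3/4$. Then $x$ is the only Kuhn–Tucker point, and $\hat x^{(k)}\to x$ from every normalized start positive on $\mathcal N$.*

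*Proof.* Let $q$ satisfy (3). It is a fixed point, so $q_0\ge y_0\ge3/4$ by Property 3(a). Also $x_0=\sqrt{y_0}\ge\sqrt3/2$. For $n\in\mathcal N$, the inequality $q_0w(n)\le r(n)\le1$ gives $w(n)\le4/3$.

Put $g=x-q$ and $b=\min\{w-1,2\}$. By (3),
$$0\ge\langle x,r-1\rangle=\langle x*q,w-1\rangle\ge\langle x*q,b\rangle=\tfrac12\langle y+\hat y,b\rangle-\tfrac12\langle g*g,b\rangle. \tag{12}$$
The measure $g*g$ has total mass zero and $|b-\frac12|\le\frac32$. Hence $\langle g*g,b\rangle\le\frac32\|g\|^2$.

Next, $(1+w)b-2(w-1)=\min\{(w-1)^2,4\}$ and $\langle\hat y,w-1\rangle=0$. Therefore
$$\langle y+\hat y,b\rangle\ge\sum_{n\in\mathcal N}\hat y(n)(w(n)-1)^2\ge\Big(\sum_{n\in\mathcal N}|y(n)-\hat y(n)|\Big)^2 .$$
Since $y-\hat y=(x_0+q_0)g+g*(x^\circ+q^\circ)$ and $g$ is supported on $\mathcal N$, the last sum is at least
$$2(x_0+q_0-1)\|g\|\ge(\sqrt3-\tfrac12)\|g\|.$$
Thus (12) implies
$$\big[(\sqrt3-\tfrac12)^2-\tfrac32\big]\|g\|^2\le0 .$$
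The bracket equals $\frac74-\sqrt3>0$, so $q=x$. Lemma 2 completes the proof. □

The bounds (13) and (14) below use neither compactness nor the Łojasiewicz inequality.

**Theorem 2. (Error Bounds With Absolute Constants)**
*Let $y$ be a probability measure on $\mathbb R^d$ with $y_0\ge0.98$. Let $\hat x^{(0)}$ be admissible with $\hat x^{(0)}_0>0$. Assume that either the origin is unpaired for $\hat x^{(0)}$ or $\hat x^{(0)}_0\ge39/40$. Let $x$ be any probability measure with $x_0\ge39/40$ and $I(x\|\hat x^{(0)})<\infty$, and put*
$$\sigma=H(y,x*x),\qquad D=I(x\|\hat x^{(0)})+\ln\frac1{\hat x^{(0)}_0}+2 .$$

*(a) For every $K\ge1$,*
$$\begin{aligned}\Big(\frac1K\sum_{k=1}^KH(y,\hat y^{(k)})^2\Big)^{1/2}&\le\sqrt{\frac{8D}K}+49\sigma,\\ \Big(\frac1K\sum_{k=1}^K\|\hat x^{(k)}-x\|^2\Big)^{1/2}&\le\sqrt{\frac{2D}K}+20\sigma .\end{aligned} \tag{13}$$

*(b) If $y=x*x$, then $I(x\|\hat x^{(k)})$ is nonincreasing for $k\ge1$, and $\sum_{k\ge1}\|\hat x^{(k)}-x\|^2\le2D$. In particular, the whole sequence converges to $x$ in norm.*

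*(c) If $y=x*x$ and $\hat x^{(0)}$ is supported on a finite grid $\mathcal N$, then for every $K\ge1$,*
$$\|\hat x^{(K)}-x\|^2\le I(y\|\hat y^{(K)})\le\frac{8D\ln(e^2|\mathcal N|^3K)+1}{K}. \tag{14}$$

For exact data and an unpaired origin, $x_0=\sqrt{y_0}$, so the condition on $x_0$ is automatic.

*Proof.* (a) Put $x'=x_0\delta+x^\circ\wedge y$, $V_k=I(x'\|\hat x^{(k)})$ and $H_k=H(y,\hat y^{(k)})$. Let $w^{(k)}$ and $r^{(k)}$ be the functions in (1) at step $k$.

Since $\varphi(s')\le\varphi(s)+1$ for $0\le s'\le s$, we have $V_0\le I(x\|\hat x^{(0)})+1$. From $r^{(k)}\ge\hat x^{(k)}_0w^{(k)}$, $x'\le2y$ and $w\ln(1/w)\le1/e$, we get
$$\int(\ln r^{(k)})_-\,dx'\le\ln\frac1{\hat x^{(k)}_0}+\frac2e<\infty .$$
All estimates have mass one. By induction, every $V_k$ is therefore finite, and
$$V_k-V_{k+1}=\int\ln r^{(k)}\,dx'. \tag{15}$$
In particular, $V_1\le D$.

Property 3 gives $\hat x^{(k)}_0\ge39/40$ for $k\ge1$. Hence, by (5),
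$$V_k-V_{k+1}\ge\tfrac18H_k^2-6\sigma H_k-6\sigma^2\qquad(k\ge1). \tag{16}$$
Let $\bar H$ be the root mean square of $H_1,\dots,H_K$. Summing (16) gives $\bar H^2-48\sigma\bar H-48\sigma^2\le8D/K$, that is,
$$(\bar H-24\sigma)^2\le624\sigma^2+8D/K.$$
This proves the first bound in (13). The second follows from (4) and Minkowski's inequality.

(b) Here $\sigma=0$ and $x'=x$. Inequality (16) gives monotonicity and $\sum_{k\ge1}H_k^2\le8D$. Now apply (4).

(c) The first inequality follows from (4) and $H^2\le I$. For the second, we use the standard comparison
$$\varphi(w)\le(2+\ln_+w)(\sqrt w-1)^2. \tag{17}$$
To verify it, put $s=\sqrt w$. For $s\le1$, the right side minus the left has derivative $-4\varphi(s)\le0$ and vanishes at $s=1$. For $s\ge1$, that difference equals $(3s-1)(s-1)-2(2s-1)\ln s$. This is at least $(s-1)^3/s$, because $2\ln s\le s-1/s$.

Choose $k\in\{1,\dots,K\}$ with $H_k^2\le8D/K$, and set $u(m)=\big(\sqrt{y(m)}-\sqrt{\hat y^{(k)}(m)}\big)^2\le1$. If $w^{(k)}(m)>1$, then $u(m)\le y(m)$, and Property 1 gives $w^{(k)}(m)\le|\mathcal N|/u(m)$. By (17), concavity and $|\mathcal M|\le|\mathcal N|^2$,
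$$I(y\|\hat y^{(k)})\le\sum_mu(m)\ln\frac{e^2|\mathcal N|}{u(m)}\le H_k^2\ln\frac{e^2|\mathcal N|^3}{H_k^2}\le H_k^2\ln(e^2|\mathcal N|^3K)+\frac1{eK}.$$
Property 2 transfers this bound to step $K$. □

**Corollary. (Inconsistent Data)**
*Let $\mathcal N$ be as in Theorem 1, and let $y$ be any normalized data on $\mathcal M$ with $y_0\ge0.98$. Let $x^{\rm opt}$ be a global minimizer of $I(y\|q*q)$, with value $I_{\min}$. From every positive normalized start, the estimates converge to a point $\hat x^*$ with*
$$\|\hat x^*-x^{\rm opt}\|\le20\sqrt{I_{\min}}.$$

*Proof.* The minimizer satisfies (3), so $x^{\rm opt}_0\ge0.98$ by Property 3(a). Apply (13) with $x=x^{\rm opt}$ and $\sigma^2\le I_{\min}$. Then let $K\to\infty$, using Lemma 2. □

We now use the window to remove the brightness assumption.

**Theorem 3. (Global Convergence of the Windowed Algorithm)**
*Let $y=x*x$ for a nonzero image $x$. Suppose that $x(\{v\})>0$ and that $x$ is concentrated on $S=\{v\}\cup\{t:\ell(t-v)>0\}$. Then*
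$$\vartheta(\gamma)=y(\{2v\})/\|y_\gamma\|$$
*increases to $1$ as $\gamma\to\infty$, and the following hold.*

*(a) Every nonzero image on a finite grid $\mathcal N$ satisfies this hypothesis: take any $\ell$ injective on $\mathcal N$, and let $2v$ minimize $\ell$ on the support of $y$. If $\vartheta(\gamma)\ge3/4$, then $\tilde x^{(k)}\to x$ from every normalized start with support $\mathcal N\cap S$.*

*(b) In general, let $\vartheta(\gamma)\ge0.98$. Let $\hat x^{(0)}$ be a probability measure of bounded support, concentrated on $S$, with $I(x\|\hat x^{(0)})<\infty$. Then*
$$\sum_{k\ge1}\|\tilde x^{(k)}-x\|^2\le2c_\gamma^2e^{2\gamma L}D_\gamma<\infty .$$
*Here $L$ is the maximum of $\ell(t-v)$ on the support of $\hat x^{(0)}$, and $D_\gamma$ is the constant $D$ of the windowed problem with $v$ as origin.*

*Proof.* Put $x_\gamma(dt)=e^{-\gamma\ell(t-v)}x(dt)$. Linearity of $\ell$ gives $y_\gamma=x_\gamma*x_\gamma$, so $c_\gamma=\|x_\gamma\|$. Two points of $S$ sum to $2v$ only if both equal $v$. Hence $y(\{2v\})=x(\{v\})^2$, and after translation by $-v$ the origin is unpaired for every measure concentrated on $S$. By dominated convergence, $c_\gamma$ decreases to $x(\{v\})$. This proves the claim about $\vartheta$.

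(a) Let $v$ be the unique minimizer of $\ell$ on the support of $x$. Then $x$ is concentrated on $S$, and $2v$ is the unique minimizer of $\ell$ on the support of $y$. Theorem 1, applied on the grid $(\mathcal N\cap S)-v$, gives $\hat x^{(k)}\to x_\gamma/c_\gamma$. Hence $\tilde x^{(k)}\to x$.

(b) Since $x\ll\hat x^{(0)}$, the start is admissible and has an atom at $v$. Since $x_\gamma\le x$, the constant $D_\gamma$ is finite. Apply Theorem 2(b) together with
$$\|\tilde x^{(k)}-x\|\le c_\gamma e^{\gamma L}\|\hat x^{(k)}-x_\gamma/c_\gamma\|. \qquad\square$$

## 6. Examples

**Example 1. (The fraction 3/4 cannot be replaced by 1/2.)** Let $\mathcal N=\{0,1,2,3\}$ and $x=(a,0,b,0)$, with $a=1/\sqrt2$ and $b=1-a$. The exact data have $y_0=1/2$. At
$$q=(a^2,\ 2ab+b^2/2,\ 0,\ b^2/2),$$
substitution gives $r(0)=r(1)=r(3)=1$ and
$$r(2)=\frac{8(\sqrt2-1)}{9-4\sqrt2}<1.$$
The inequality is equivalent to $288<289$.

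The map $T$ is smooth near $q$ and constant there on the hyperplane $q(2)=0$. Its Jacobian at $q$ therefore has eigenvalues $0,0,0,r(2)$. So $q$ attracts a neighbourhood, which contains positive starts, and by Property 2 it is a local minimum. Wrong local minima thus exist even for exact data, a possibility raised in [1].

**Example 2. (A bright point alone is not enough.)** Let $\mathcal N=\{-1,0,1\}$ and $x=y=\delta$. At the uniform estimate $r\equiv1$, so the algorithm never moves. The corner condition in Theorem 1 and the condition on the start in Theorem 2 therefore cannot be dropped.

**Example 3. (The order $K^{-1/2}$ in (13) is optimal over the allowed images and starts.)** Let $\mathcal N=\{0,\dots,4\}$ and $p=(397,1,0,1,1)/400$. Then $p*p$ is positive on $\mathcal M$. For small $\eta>0$, put $\nu=\eta e^{-1/\eta}$ and
$$x=(1-\eta)p+\eta\delta_2,\qquad\hat x^{(0)}=(1-\nu)p+\nu\delta_2,\qquad y=x*x,$$
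where $\delta_2$ is the unit mass at $2$. Theorem 2 applies with $\sigma=0$ and $D\le4$.

Now apply (5) and (15) with $p$ as the comparison image. Here $p'=p$, $H(y,p*p)=O(\eta)$ and $I(p\|\hat x^{(0)})\le\eta^2$. Summing from $k=0$ gives $\sum_{k<K}H_k^2=O(K\eta^2)$, and hence $\sum_{k<K}H_k=O(K\eta)$.

The entries of $y$ and $\hat y^{(0)}$ are bounded below uniformly in $\eta$. By Property 2, so are those of every $\hat y^{(k)}$. Therefore $|r^{(k)}(2)-1|=O(H_k)$, and $\hat x^{(K)}(2)\le\nu e^{CK\eta}$ for a constant $C$. For small $\eta$, the error is consequently at least $\eta/2$ throughout the first $1/(2C\eta^2)$ iterations.

**Example 4. (Exponential sensitivity is intrinsic in the worst case.)** This is the classical parity construction for sets with equal pairwise sums [12]. On $\{0,\dots,L\}$, let
$$x^\pm(n)=2^{-L}\binom Ln\big(1\pm(-1)^n\big).$$
These probability vectors satisfy $\|x^+-x^-\|=2$. The difference of their autoconvolutions has generating function $4^{1-L}(1-\zeta^2)^L$, so its norm is $2^{2-L}$. Any method that is exact for all images must therefore amplify some data errors by a factor of at least $2^{L-1}$. We do not claim that the particular factor in Theorem 3 is optimal.

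## 7. Conclusions

For exact data on a finite grid whose corner sample carries at least 3/4 of the total, the critical point in the Choi–Lanterman theorem is the true image, and every positive start converges to it. A window and a support constraint extend this conclusion to every nonzero nonnegative image on a finite grid. At the level 0.98, the descent inequality of the linear theory survives up to a constant factor. It yields explicit rates, stability under noise, and norm convergence for exact data without discretization, provided the entropy term $D$ is finite.

Several questions remain open. The best threshold in Theorem 1 lies between 1/2 and 3/4, and we have not optimized the constants of Theorem 2. The windowed error bound can be exponentially large in the width of the image, so it does not establish practical efficiency for general images. Without discretization, our arguments require a point source.

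## References

[1] Choi K and Lanterman A D 2005 An iterative deautoconvolution algorithm for nonnegative functions *Inverse Problems* **21** 981–995

[2] Cover T M 1984 An algorithm for maximizing expected log investment return *IEEE Trans. Inf. Theory* **30** 369–373

[3] Csiszár I and Tusnády G 1984 Information geometry and alternating minimization procedures *Statistics & Decisions* Suppl. **1** 205–237

[4] Vardi Y, Shepp L A and Kaufman L 1985 A statistical model for positron emission tomography *J. Amer. Statist. Assoc.* **80** 8–20

[5] Pouchol C and Verdier O 2019 The ML-EM algorithm in continuum: sparse measure solutions, arXiv:1909.01966

[6] Finesso L and Spreij P 2023 The inverse problem of positive autoconvolution *IEEE Trans. Inf. Theory* **69** 4081 (arXiv:2111.14430)

[7] Finesso L and Spreij P 2024 Synchronous deautoconvolution algorithm for discrete-time positive signals via *I*-divergence approximation, arXiv:2302.12644

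[8] Absil P-A, Mahony R and Andrews B 2005 Convergence of the iterates of descent methods for analytic cost functions *SIAM J. Optim.* **16** 531–547

[9] Salek F and Hayashi M 2026 Relative-entropy geometry and convergence in nonconvex wiretap optimization, arXiv:2610.18785

[10] Janno J 2000 Lavrent'ev regularization of ill-posed problems containing nonlinear near-to-monotone operators with application to autoconvolution equation *Inverse Problems* **16** 333–348

[11] Baraud Y, Birgé L and Sart M 2017 A new method for estimation and model selection: $\rho$-estimation *Invent. Math.* **207** 425–517

[12] Selfridge J L and Straus E G 1958 On the determination of numbers by their sums of a fixed order *Pacific J. Math.* **8** 847–856
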